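# A SHORT PROOF OF A CORRECTED CENTRAL LIMIT THEOREM FOR WAVELET-BASED REGRESSION ESTIMATORS UNDER WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allaoui, Bouzebda and Liu stated a pointwise central limit theorem for the linear wavelet estimator of a multivariate regression function under $\tilde\alpha$-dependence. We show that it is false in its published generality, and we give a short proof of a corrected version. The correction lets the variance depend on the position of the point in the dyadic grid, imposes the dependence condition on the transformed response, and adds two local moment bounds. Each change is supported by a counterexample. At a dyadic point, and for a bounded piecewise monotone transformation, the original statement is recovered. The proof compares the estimator directly with its independent counterpart and uses no blocks, coupling or moment inequality for sums.

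*Mathematics subject classification (2020):* 60F05, 62E20, 62G08.

*Keywords and phrases:* Wavelet regression, weak dependence, characteristic functions, central limit theorem.

## 1. Introduction

Nonparametric regression describes the effect of predictors on a response without fixing a parametric model. Let $(\mathbf X_i,Y_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d\times\mathbb R$, and let $f$ be the density of $\mathbf X_0$. For a Borel function $\varphi$ with $\mathbb E|\varphi(Y_0)|<\infty$, the function to be estimated is
$$m(\mathbf x)=\mathbb E(\varphi(Y_0)\mid \mathbf X_0=\mathbf x).$$
Wavelet estimators are well suited to this problem when smoothness is measured in Besov spaces; see [2], and [12], [4] for dependent data. For dependence conditions that cover non-mixing processes, we refer to [8], [9], [10].

Allaoui, Bouzebda and Liu [1, Theorem 4.1] state that the linear wavelet estimator of $m$ is asymptotically normal under $\tilde\alpha$-dependence. Their argument combines Bernstein blocks, a coupling theorem, a quantile covariance inequality, a moment inequality for block sums and several variance computations. We know of no other proof.

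Our aim is a simpler proof, but the statement must first be repaired, because **it is false as printed**. Its variance can be wrong at non-dyadic points, and its moment assumption is insufficient even for independent data. Moreover, a Borel function $\varphi$ can destroy the weak dependence, and large responses can cluster. We therefore adjust the normalization and add the assumption (A.7) below, which holds automatically for bounded piecewise monotone $\varphi$. We keep every dimension, scaling function, Besov class and resolution level allowed in [1], and we do not use its blocking assumption.

The closest earlier method is that of Bardet, Doukhan, Lang and Ragache [3, Lemma 3 and Proposition 4.2]. They treat kernel density estimators on the line by removing one observation at a time from the characteristic function. Expanding the resulting covariance over the past is a device of Rio [15] and of Coulon-Prieur and Doukhan [6]; see also [14]. Both ideas are used in (6.6). The result of [3] rests on coefficients defined by Lipschitz functions and involves no response variable, so it does not apply here. What we add is the estimate (6.8), which handles coefficients defined by quadrants, unbounded responses and scaling functions of low regularity. With it, the theorem follows from dominated convergence and Lyapunov's theorem for independent variables. The variance of a dependent sum is never computed.

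Section 2 collects the facts on wavelets that we need, and Section 3 defines the dependence coefficients and the estimators. Section 4 states the results, and Section 5 contains some closing comments. The proofs are in Section 6 and the counterexamples in Section 7.

## 2. Wavelets and Besov space

As in [1], consider an orthonormal multiresolution analysis of $\mathbf L^2(\mathbb R^d)$ whose scaling function $\phi$ and wavelets are real, of class $\mathscr C^r$ for an integer $r\ge1$, and supported in $[-L,L]^d$, with $\int\phi=1$. Put
$$K(\mathbf u,\mathbf v)=\sum_{\mathbf k\in\mathbb Z^d}\phi(\mathbf u-\mathbf k)\phi(\mathbf v-\mathbf k),\qquad \Lambda(\mathbf u)=\sum_{\mathbf k\in\mathbb Z^d}\phi^2(\mathbf u-\mathbf k).$$
The projection at level $j$ is $P_jF(\mathbf x)=2^{jd}\int K(2^j\mathbf x,2^j\mathbf v)F(\mathbf v)\,d\mathbf v$.

We use two standard facts from [13]. The first is that $\sum_{\mathbf k}\phi(\cdot-\mathbf k)=1$. Together with orthonormality and the Cauchy–Schwarz inequality, it gives
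$$\int K(\mathbf u,\mathbf v)\,d\mathbf v=1,\qquad \int K^2(\mathbf u,\mathbf v)\,d\mathbf v=\Lambda(\mathbf u),\qquad (2L+1)^{-d}\le\Lambda\le C. \tag{2.1}$$
The second is that, for $F$ in the Besov space $\mathbf B_{s,p,q}$ with $0<s<r$, the wavelet coefficients at level $j\ge0$ are uniformly $O(2^{-j(s+d/2-d/p)})$. Since the wavelets have compact support, this gives
$$\|P_{j+1}F-P_jF\|_\infty\le C\,2^{-j(s-d/p)}. \tag{2.2}$$

## 3. Statistical framework

The point $\mathbf x$ is fixed throughout. Constants $c,C>0$ may change from line to line, but do not depend on the sample size, the lag or the truncation level. For complex variables, $\operatorname{Cov}(Z,Z')=\mathbb EZZ'-\mathbb EZ\,\mathbb EZ'$.

### 3.1. Weak dependence notion

Let $\mathscr M_0=\sigma(\mathbf X_i,Y_i:i\le0)$. The coefficient $\tilde\alpha(j)$ of [1] is the supremum of $\mathbb E|\mathbb E(\Pi\mid\mathscr M_0)-\mathbb E\Pi|$ over finite products $\Pi$ of centered indicators of events $\{(\mathbf X_l,Y_l)\le\mathbf z\}$ with $l\ge j$. Inequalities between vectors are coordinatewise.

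We need only one factor. If $\xi_i$ is a fixed Borel function of $Y_i$, set
$$\alpha_\xi(j)=\sup_{\mathbf z\in\mathbb R^{d+1}}\mathbb E\big|\mathbb P((\mathbf X_j,\xi_j)\le\mathbf z\mid\mathscr M_0)-\mathbb P((\mathbf X_j,\xi_j)\le\mathbf z)\big|,$$
and write $\alpha_\varphi$ when $\xi_i=\varphi(Y_i)$. This coefficient is unchanged by increasing affine maps of the individual coordinates.

Let $\partial=\partial_1\cdots\partial_{d+1}$. A smooth compactly supported function $H$ on $\mathbb R^{d+1}$ satisfies $H(\mathbf w)=(-1)^{d+1}\int\mathbb 1_{\{\mathbf w\le\mathbf z\}}\,\partial H(\mathbf z)\,d\mathbf z$. By Fubini's theorem, every bounded $\mathscr M_0$-measurable $Z$ therefore satisfies
$$|\operatorname{Cov}(Z,H(\mathbf X_j,\xi_j))|\le\|Z\|_\infty\,\|\partial H\|_{\mathbf L^1}\,\alpha_\xi(j). \tag{3.1}$$
This is a multivariate form of the usual inequality for functions of bounded variation; compare [9].

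### 3.2. Linear wavelet regression estimators

Let $\tau=\tau_n$ be the resolution level, $h=2^{-\tau}$ and $g=mf$. The estimators are
$$\widehat f_n(\mathbf x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{\mathbf x}h,\frac{\mathbf X_i}h\Big),\qquad \widehat g_n(\mathbf x)=\frac1{nh^d}\sum_{i=1}^n\varphi(Y_i)K\Big(\frac{\mathbf x}h,\frac{\mathbf X_i}h\Big),$$
and $\widehat m_n=\widehat g_n/\widehat f_n$. The value given to $\widehat m_n$ when $\widehat f_n=0$ plays no role.

## 4. Assumptions and main results

With $\beta_1=s-d/p$, the resolution level is assumed to satisfy
$$h\to0,\qquad nh^d\to\infty,\qquad nh^{d+2\beta_1}\to0. \tag{4.1}$$
The value of $\beta_1$ and the middle condition are left implicit in [1, Theorem 4.1]; they appear in Lemma 6.1 and Remark 6.1 there. Besides a joint density for $(\mathbf X_0,Y_0)$ and a moment of order at least three for $\varphi(Y_0)$, the assumptions of [1] are as follows.

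**(A.1)** $\sum_{j\ge1}j^{1+1/d}\,\tilde\alpha^{1/2}(j)<\infty$.

**(A.2)** The density $f$ is continuous, positive and bounded. The densities of $(\mathbf X_0,\mathbf X_j)$, $j\ge1$, are uniformly bounded near $(\mathbf x,\mathbf x)$.

**(A.3)** The conditional variance $\sigma_\varphi^2(\mathbf u)=\operatorname{Var}(\varphi(Y_0)\mid\mathbf X_0=\mathbf u)$ is finite and continuous at $\mathbf x$.

**(A.4)** The function $m$ is continuous at $\mathbf x$.

**(A.5)** There are integers $p_n<q_n$ tending to infinity such that, with $k_n=\lfloor n/(p_n+q_n)\rfloor$, one has $p_n^2+q_n^2=o(n)$, $k_nq_n/n\to1$ and $k_nn^{-1/2}\tilde\alpha^{1/2}(p_n)\to0$.

**(A.6)** The analysis is as in Section 2, and $f,g\in\mathbf B_{s,p,q}$ with $0<s<r$ and $1\le p,q\le\infty$.

Write $\varepsilon_i=\varphi(Y_i)-m(\mathbf x)$ and $I_i(\delta)=\mathbb 1\{\|\mathbf X_i-\mathbf x\|_\infty\le\delta\}$. Our additional assumption is the following.

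**(A.7)** For all small $\delta>0$ and all $j\ge1$:

(i) $\sum_{l\ge1}\alpha_\varphi^{1/4}(l)<\infty$;

(ii) $\mathbb E[|\varepsilon_0|^3I_0(\delta)]\le C\delta^d$;

(iii) $\mathbb E[|\varepsilon_0\varepsilon_j|I_0(\delta)I_j(\delta)]\le C\delta^{2d}$.

**Comments on the assumptions.** In [1], the joint density bound of (A.2) is written on a fixed cube in which $\mathbf x$ is then taken; we read it as a bound near $(\mathbf x,\mathbf x)$. Assumption (A.5) follows from (A.1), with $p_n=\lfloor n^{1/4}\rfloor$ and $q_n=\lfloor n^{1/3}\rfloor$, and will not be used.

Assumption (A.1) implies $\sum_j\tilde\alpha^{1/4}(j)<\infty$, because
$$2\tilde\alpha^{1/4}(j)\le j^{1+1/d}\tilde\alpha^{1/2}(j)+j^{-1-1/d}.$$
Suppose that $\varphi$ is piecewise monotone, with a finite number $N$ of pieces. Then each set $\{\varphi\le z\}$ is a disjoint union of at most $N$ intervals, so $\alpha_\varphi\le2N\tilde\alpha$. Thus (A.1) implies (A.7)(i) for such functions, which include both examples in [1], namely $y^k$ and $\mathbb 1\{y\le t\}$.

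Conditions (ii) and (iii) are of a type familiar in kernel regression; see [11]. They follow from (A.2) when $\varphi$ is bounded.

**THEOREM 4.1.** *Assume (4.1), (A.2)–(A.4), (A.6) and (A.7). Then*
$$\sqrt{\frac{n2^{-d\tau}}{\Lambda(2^\tau\mathbf x)}}\,\big(\widehat m_n(\mathbf x)-m(\mathbf x)\big)\xrightarrow{\mathscr D}\mathscr N\Big(0,\frac{\sigma_\varphi^2(\mathbf x)}{f(\mathbf x)}\Big). \tag{4.2}$$
*Under the same assumptions, or under (4.1), (A.1), (A.2) and (A.6) alone,*
$$\sqrt{\frac{n2^{-d\tau}}{\Lambda(2^\tau\mathbf x)}}\,\big(\widehat f_n(\mathbf x)-f(\mathbf x)\big)\xrightarrow{\mathscr D}\mathscr N(0,f(\mathbf x)). \tag{4.3}$$

If the coordinates of $\mathbf x$ are dyadic rationals, then $\Lambda(2^\tau\mathbf x)=\Lambda(\mathbf 0)$ for large $\tau$. By (2.1), we obtain the conclusion printed in [1].

**COROLLARY 4.1.** *Under the assumptions of (4.2), let $\mathbf x$ be dyadic or, more generally, let $\Lambda(2^\tau\mathbf x)\to\Lambda(\mathbf 0)$. Then*
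$$\sqrt{n2^{-d\tau}}\,\big(\widehat m_n(\mathbf x)-m(\mathbf x)\big)\xrightarrow{\mathscr D}\mathscr N\Big(0,\frac{\sigma_\varphi^2(\mathbf x)}{f(\mathbf x)}\int K^2(\mathbf 0,\mathbf v)\,d\mathbf v\Big). \tag{4.4}$$

**REMARK 4.1.** Even when all the assumptions of [1] hold, the factor $\Lambda(2^\tau\mathbf x)$ cannot in general be replaced by a constant (Example 7.1). Nor can any part of (A.7) be deleted (Examples 7.2–7.4). The oscillation of the variance at non-dyadic points is known; see [2], [5]. In dimension one, (iii) is unnecessary if $\alpha_\varphi$ has the rate (A.1); see Remark 6.1.

### 4.1. Confidence interval

Let $\widehat\sigma_n^2$ be defined like $\widehat m_n(\mathbf x)$, with $(\varphi(Y_i)-\widehat m_n(\mathbf x))^2$ in place of $\varphi(Y_i)$. Let $z_\gamma$ be the standard normal quantile of order $1-\gamma/2$.

**COROLLARY 4.2.** *Under the assumptions of (4.2), if $\sigma_\varphi^2(\mathbf x)>0$, the interval with endpoints*
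$$\widehat m_n(\mathbf x)\pm z_\gamma\left|\frac{\Lambda(2^\tau\mathbf x)\,\widehat\sigma_n^2}{nh^d\,\widehat f_n(\mathbf x)}\right|^{1/2}$$
*contains $m(\mathbf x)$ with probability tending to $1-\gamma$.*

## 5. Concluding remarks

An observation falls in the window around $\mathbf x$ with probability of order $h^d$, whereas two given observations do so with probability $O(h^{2d})$. Each fixed lag is therefore negligible, and weak dependence serves only to justify summing over the lags. This is why blocks are unnecessary and why one future observation suffices in the dependence coefficient. The counterexamples show that the parts of (A.7) cannot be omitted. We do not claim that they are the weakest possible conditions.

## 6. Mathematical development

### Proof of Theorem 4.1

Put
$$a=\sqrt{nh^d},\qquad\Lambda_n=\Lambda(\mathbf x/h),\qquad\mathbf U_i=\frac{\mathbf X_i-\mathbf x}h,\qquad\kappa(\mathbf u)=\Lambda_n^{-1/2}K\Big(\frac{\mathbf x}h,\frac{\mathbf x}h+\mathbf u\Big).$$
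The function $\kappa$ is supported in $[-2L,2L]^d$, is bounded in $\mathscr C^r$ uniformly in $n$, and satisfies $\int\kappa^2=1$. By (4.1), $a\to\infty$ and $ah^{\beta_1}\to0$. Hence $\beta_1>0$ and, since $\beta_1<r$, also $ah^r\to0$.

For $\xi_i$ a Borel function of $Y_i$, let
$$S_n(\xi)=\frac1a\sum_{i=1}^n\xi_i\,\kappa(\mathbf U_i),$$
and let $S_n^*(\xi)$ be the same sum formed from $n$ independent copies of $(\mathbf X_0,Y_0)$. Then
$$a\Lambda_n^{-1/2}\widehat f_n(\mathbf x)=S_n(1),\qquad a\Lambda_n^{-1/2}\big(\widehat m_n(\mathbf x)-m(\mathbf x)\big)=\frac{S_n(\varepsilon)}{\widehat f_n(\mathbf x)}\quad\text{if }\widehat f_n(\mathbf x)\ne0. \tag{6.1}$$
The first lemma removes the bias and the second removes the dependence.

**LEMMA 6.1.** *If $F\in\mathbf B_{s,p,q}$, with $d/p<s<r$, is continuous at $\mathbf x$, then $P_\tau F(\mathbf x)-F(\mathbf x)=O(h^{\beta_1})$.*

*Proof.* The kernel $K(\mathbf u,\mathbf u+\cdot)$ is uniformly bounded, has support in a fixed cube and has integral one. So $P_jF(\mathbf x)\to F(\mathbf x)$. Now sum (2.2) over $j\ge\tau$. $\square$

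**LEMMA 6.2.** *Let $R_i=|\xi_i|\,I_i((2L+1)h)$. Suppose that $a\to\infty$, $ah^r\to0$ and*
$$\sum_{j\ge1}\alpha_\xi^{1/4}(j)<\infty,\qquad\mathbb E(R_0+R_0^3)\le Ch^d,\qquad\sup_{j\ge1}\mathbb ER_0R_j\le Ch^{2d}. \tag{6.2}$$
*Then $\mathbb Ee^{\mathrm itS_n(\xi)}-\mathbb Ee^{\mathrm itS_n^*(\xi)}\to0$ for every real $t$.*

*Proof.* Fix $t$, write $\alpha_j=\alpha_\xi(j)$, and take $n$ so large that $h\le1$ and $ah^r\le1$.

*Step 1: smoothing.* Fix a smooth function $\rho$ supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,r-1$. Let $\tilde\kappa=\kappa*(h^{-d}\rho(\cdot/h))$, which is supported in $[-2L-1,2L+1]^d$. Taylor's formula and differentiation of the convolution give
$$\|\tilde\kappa-\kappa\|_\infty\le Ch^r,\qquad\|D^{\boldsymbol\beta}\tilde\kappa\|_\infty\le Ch^{-(|\boldsymbol\beta|-r)_+}\quad(|\boldsymbol\beta|\le d). \tag{6.3}$$
Fix a smooth $\chi$ with $\mathbb 1_{[-1,1]}\le\chi\le\mathbb 1_{[-2,2]}$, and put $\zeta_i=\xi_i\chi(\xi_i/a)\tilde\kappa(\mathbf U_i)$. Then
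$$\frac na\,\mathbb E|\xi_0\kappa(\mathbf U_0)-\zeta_0|\le C\,\frac na\big(h^r\,\mathbb ER_0+a^{-2}\,\mathbb ER_0^3\big)\le C\big(ah^r+a^{-1}\big)\to0. \tag{6.4}$$
We may therefore replace $\xi_i\kappa(\mathbf U_i)$ by $\zeta_i$ in both sums. With $E_l=\exp(\mathrm ita^{-1}\sum_{i=1}^l\zeta_i)$ and $\theta=\mathbb EE_1$, it remains to show that $\mathbb EE_n-\theta^n\to0$.

*Step 2: telescoping.* Put $\eta_i=a(e^{\mathrm it\zeta_i/a}-1)$, so that $|\eta_i|\le CR_i$. Let $c_j$ be the supremum of $|\operatorname{Cov}(Z,\eta_j)|$ over $\mathscr M_0$-measurable $Z$ with $|Z|\le|\eta_0|$. By (6.2),
$$c_j\le Ch^{2d}. \tag{6.5}$$
Using $E_0=1$ and applying $E_i-E_{i-1}=a^{-1}E_{i-1}\eta_i$ twice, we get
$$\mathbb EE_l-\theta\,\mathbb EE_{l-1}=\frac1a\operatorname{Cov}(E_{l-1},\eta_l)=\frac1{a^2}\sum_{i=1}^{l-1}\operatorname{Cov}(E_{i-1}\eta_i,\eta_l). \tag{6.6}$$
Multiply by $\theta^{n-l}$ and sum over $1\le l\le n$. Since $|\theta|\le1$ and $|E_{i-1}|=1$, stationarity yields
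$$|\mathbb EE_n-\theta^n|\le h^{-d}\sum_{j\ge1}c_j. \tag{6.7}$$
By dominated convergence, the lemma follows once we prove
$$h^{-d}c_j\le C\min\big(h^d,\alpha_j^{1/4}\big). \tag{6.8}$$

*Step 3: proof of (6.8).* Let $Z$ be as in the definition of $c_j$, and let $0<T\le a$. Set
$$Z'=Z\,\mathbb 1\{|\xi_0|\le2T\},\qquad\eta_j'=H(\mathbf U_j,\xi_j/T),\qquad H(\mathbf u,y)=a\big(e^{\mathrm it(T/a)\,y\chi(y)\tilde\kappa(\mathbf u)}-1\big).$$
The function $H$ is smooth and supported in a fixed box. By the chain rule, $\partial H$ is a sum of boundedly many terms. Each is a bounded factor times $a(T/a)^l\prod_{\nu=1}^lD^{\boldsymbol\beta_\nu}\tilde\kappa$, where $l\ge1$ and $\sum_\nu|\boldsymbol\beta_\nu|=d$. Since $T\le a$, (6.3) gives $\|\partial H\|_{\mathbf L^1}\le CTV$, where $V=h^{-(d-r)_+}$. As $|Z'|\le CT$, inequality (3.1) gives
$$|\operatorname{Cov}(Z',\eta_j')|\le CT^2V\alpha_j.$$

If $T=a$, then $(Z',\eta_j')=(Z,\eta_j)$. If $T<a$, the two pairs still agree when $\max(R_0,R_j)\le T$, so
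$$|Z\eta_j-Z'\eta_j'|\le CR_0R_j\,\mathbb 1\{\max(R_0,R_j)>T\}\le C(R_0^3+R_j^3)/T.$$
The same bound holds with an independent copy of $(\mathbf U_j,\xi_j)$, which controls the product of the means. Hence
$$c_j\le C\big(T^2V\alpha_j+h^dT^{-1}\mathbb 1\{T<a\}\big). \tag{6.9}$$

By (6.5), we need only consider $\alpha_j\le h^{4d}$. If $\alpha_j=0$, the choice $T=a$ gives $c_j=0$. Otherwise take $T=\min(a,\alpha_j^{-1/4})$. Then $T^2V\le\alpha_j^{-1/2}$. This is clear if $r\ge d$, and for $r<d$ we have
$$T^2V\le a^2h^{r-d}\le h^{-r-d}\le h^{-2d}\le\alpha_j^{-1/2}.$$
So (6.9) gives $c_j\le C(\alpha_j^{1/2}+h^d\alpha_j^{1/4})\le Ch^d\alpha_j^{1/4}$, which proves (6.8). $\square$

*End of the proof of Theorem 4.1.* Condition (6.2) holds for $\xi=\varepsilon$ by (A.7), the boundedness of $f$ and $|\varepsilon_0|\le1+|\varepsilon_0|^3$. It holds for $\xi=1$ by (A.2), because in that case $\alpha_\xi\le\min(\alpha_\varphi,\tilde\alpha)$.

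In both cases $v(\mathbf u)=\mathbb E(\xi_0^2\mid\mathbf X_0=\mathbf u)f(\mathbf u)$ is continuous at $\mathbf x$; for $\xi=\varepsilon$ this uses (A.3) and (A.4). Thus
$$\operatorname{Var}S_n^*(\xi)=\int\kappa^2(\mathbf u)\,v(\mathbf x+h\mathbf u)\,d\mathbf u+O(h^d)\to v(\mathbf x).$$
The third absolute moments of the summands add up to at most $Cna^{-3}h^d=C/a\to0$. By Lyapunov's theorem (or Chebyshev's inequality if $v(\mathbf x)=0$), $S_n^*(\xi)-\mathbb ES_n^*(\xi)$ converges in law to $\mathscr N(0,v(\mathbf x))$. The two sums have the same mean, so Lemma 6.2 gives
$$S_n(\xi)-\mathbb ES_n(\xi)\xrightarrow{\mathscr D}\mathscr N(0,v(\mathbf x)).$$

Apply Lemma 6.1 to $f$, and to $g-m(\mathbf x)f$, which vanishes at $\mathbf x$. Since $ah^{\beta_1}\to0$,
$$\mathbb ES_n(1)=a\Lambda_n^{-1/2}f(\mathbf x)+o(1),\qquad\mathbb ES_n(\varepsilon)=a\Lambda_n^{-1/2}P_\tau\big(g-m(\mathbf x)f\big)(\mathbf x)=o(1).$$
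The case $\xi=1$ now gives (4.3), and in particular $\widehat f_n(\mathbf x)\to f(\mathbf x)>0$ in probability. For $\xi=\varepsilon$ we have $v(\mathbf x)=\sigma_\varphi^2(\mathbf x)f(\mathbf x)$, so (6.1) and Slutsky's lemma give (4.2). $\square$

**REMARK 6.1.** Let $d=1$ and $\sum_jj^2\alpha_\varphi^{1/2}(j)<\infty$, and omit (A.7)(iii), which was used only in (6.5). Hölder's inequality, (A.2) and (A.7)(ii) give $c_j\le Ch^{4/3}$. Taking $T=\min(a,(h/\alpha_j)^{1/3})$ in (6.9) gives $c_j\le Ch^{2/3}\alpha_j^{1/3}$. By Hölder's inequality again, $\sum_{j>J}\alpha_j^{1/3}=o(1/J)$. Splitting the sum in (6.7) at $J=\delta h^{-1/3}$ bounds its right side by $C\delta+o(1)$ for every $\delta>0$. Hence (4.2) still holds.

### Proof of Corollary 4.2

It suffices to show that $\widehat\sigma_n^2\to\sigma_\varphi^2(\mathbf x)$ in probability. When $\widehat f_n(\mathbf x)\neq0$,
$$\widehat\sigma_n^2=\frac{a^{-1}\Lambda_n^{1/2}S_n(\varepsilon^2)}{\widehat f_n(\mathbf x)}-\big(\widehat m_n(\mathbf x)-m(\mathbf x)\big)^2,$$
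and the mean of the numerator tends to $\sigma_\varphi^2(\mathbf x)f(\mathbf x)$.

For fixed $B$, Lemma 6.2 applies to the bounded variable $\xi=\min(\varepsilon^2,B^2)$, since $\alpha_\xi\le2\alpha_\varphi$. As $\operatorname{Var}S_n^*(\xi)$ is bounded, Lévy's continuity theorem along subsequences shows that $S_n(\xi)-\mathbb ES_n(\xi)$ is tight. Also $a^{-1}\mathbb E|S_n(\varepsilon^2)-S_n(\xi)|\le C/B$ by (A.7)(ii). Letting $n\to\infty$ and then $B\to\infty$, we see that the numerator differs from its mean by $o_{\mathbb P}(1)$. $\square$

## 7. Appendix

The following examples are not used in the proofs above. Each satisfies (4.1) and all the assumptions of [1], has $m=0$, and violates (4.4).

We use the Daubechies scaling function whose wavelet has six vanishing moments, or its tensor square when $d=2$, with $r=2$, $s=3/2$ and $p=q=\infty$. This function is of class $\mathscr C^2$, and Bull [5, Assumption 2.2 and Section 3] verified that its function $\Lambda$ has a unique maximum in $[0,1)$. In particular, $\Lambda$ is not constant. In every example, $\widehat f_n(\mathbf x)\to f(\mathbf x)$ in probability by (4.3).

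**EXAMPLE 7.1** (the variance). Let $d=1$, let all $X_i,Y_i$ be independent standard normal variables, and take $\varphi(y)=y$ and $\tau=\lfloor\frac12\log_2n\rfloor$. Theorem 4.1 applies. For almost every $x$, the sequence $2^\tau x$ is dense modulo one, so $\Lambda(2^\tau x)$ does not converge. By (4.2), $a\,\widehat m_n(x)$ has no limit law.

**EXAMPLE 7.2** (only (A.7)(i) fails). Let $d=1$, $x=0$ and $h\asymp n^{-1/2}$. Take independent standard normal variables $X_i$ and, independently of them, independent fair bits $\omega_i$. Put
$$Y_i=\sum_{l\ge0}2^{-l-1}\omega_{i-l},\qquad\varphi(Y_i)=\sum_{l\ge0}(l+1)^{-2/3}(2\omega_{i-l}-1).$$
The second series is a Borel function of the binary digits of $Y_i$ and has all moments. Conditions (A.7)(ii) and (iii) hold by independence.

To check (A.1), resample the bits of index at most $0$. This moves the uniform variable $Y_l$ by at most $2^{-l}$, so it crosses a given level with probability at most $2^{1-l}$. For fixed $X_l$, the factors of $\Pi$ at time $l$ form a step function $\prod_\nu(\mathbb 1\{y\le t_\nu\}-\pi_\nu)$ with $\pi_\nu\in[0,1]$, times a constant of modulus at most one. The moduli of its successive values are distinct terms in the expansion of $\prod_\nu(\pi_\nu+(1-\pi_\nu))=1$, so its total variation is at most $2$. Therefore $\tilde\alpha(j)\le\sum_{l\ge j}2^{2-l}$.

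By a second moment computation,
$$S_n(\varepsilon)=a^{-1}\,\mathbb E\kappa(U_0)\sum_{i=1}^n\varphi(Y_i)+O_{\mathbb P}(1),\qquad a^{-1}\,\mathbb E\kappa(U_0)\asymp n^{-3/4}.$$
The sum is a Rademacher series in which each sign with index in $[1,n/2]$ has coefficient at least $cn^{1/3}$. By the Paley–Zygmund inequality, its modulus exceeds $cn^{5/6}$ with probability bounded away from zero. Since $5/6>3/4$, the sequence $a\,\widehat m_n(0)$ is not tight.

**EXAMPLE 7.3** (only (A.7)(ii) fails). Let $d=1$, $x=0$ and $h\asymp n^{-2/3}$. Take independent copies of the following pair. The variable $X$ is standard normal and $A=\lceil|X|^{-1/2}\rceil$. Given $X$, the integer $D$ equals $A$ or $-A$ with probability $1/(2A^2)$ each, and $0$ otherwise. Let $Y$ be $D$ plus an independent uniform variable on $[0,1)$, and let $\varphi(y)=\lfloor y\rfloor$.

Then $\sigma_\varphi^2=1$ and $\mathbb E|\varphi(Y)|^3=\mathbb EA<\infty$. However,
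$$n\,\mathbb P(|X|\le2Lh,\ D\ne0)\le Cnh^2\to0.$$
So $\widehat m_n(0)=0$ with probability tending to one, although the variance in (4.4) is positive.

**EXAMPLE 7.4** (only (A.7)(iii) fails). Let $d=2$ and $\mathbf x=\mathbf 0$. Take three independent i.i.d. sequences:

- marks $N_k\in\{1,2,4,\dots\}$ with $\mathbb P(N_k=N)=cN^{-49/2}$;
- fair signs $e_k$;
- centered isotropic Gaussian vectors $\mathbf G_k$, with variance small enough that $\mathbb EK(\mathbf 0,\mathbf G_0)>0$.

Let $J_k=[k,k+N_k^4)\cap\mathbb Z$. Almost surely each $i$ lies in finitely many $J_k$. Among these, let $k(i)$ be the latest index with the largest mark, and put $M_i=N_{k(i)}$. Define
$$\mathbf X_i=M_i^{-5}\mathbf G_i,\qquad D_i=e_{k(i)}\lfloor M_i^{10/3}\rfloor,$$
and obtain $Y_i$ and $\varphi$ from $D_i$ as in Example 7.3.

Since $\mathbb P(M_0=N)\le cN^{4-49/2}$ and $N$ runs over powers of two, $\mathbb EM_0^{20}<\infty$. Conditioning on the marks shows that $f$ is positive and is bounded together with its first two derivatives. It also shows that the joint densities and $\mathbb E(|D_0|^3\mid\mathbf X_0=\cdot)f$ are bounded by $C\,\mathbb EM_0^{20}$, and that $\sigma_\varphi^2$ is continuous.

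Resampling all variables of index at most $0$ affects the observations from time $j$ onward only if, in one of the two versions, some $J_k$ with $k\le0$ contains $j$. Hence
$$\tilde\alpha(j)\le C\sum_{l\ge j}\mathbb P(N_0^4>l)\le Cj^{-41/8},$$
which gives (A.1) and (A.7)(i).

Choose a power of two $N\asymp n^{2/49}$ and let $h=N^{-5}$. Then $a\asymp N^{29/4}$ and (4.1) holds. With probability bounded away from zero, some $k\in[1,n/2]$ has $N_k=N$. The expected number of such $k$ for which $J_k$ meets another interval of mark at least $N$ is $O(N^{-41/2})$. So, with probability bounded away from zero, there is a first such $k$ for which $k(i)=k$ throughout $J_k\subset[1,n]$.

This interval contributes
$$e_k\lfloor N^{10/3}\rfloor\sum_{i\in J_k}K(\mathbf 0,\mathbf G_i)$$
to $\sum_{i=1}^nD_iK(\mathbf 0,\mathbf X_i/h)$. By the law of large numbers, the contribution has modulus of order $N^{22/3}$. The sign $e_k$ occurs in no other term, so the whole sum is at least as large in modulus with conditional probability at least $1/2$. Since $22/3>29/4$, the sequence $a\,\widehat m_n(\mathbf 0)$ is not tight.

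## REFERENCES

[1] S. ALLAOUI, S. BOUZEBDA AND J. LIU, *Asymptotic distribution of the wavelet-based estimators of multivariate regression functions under weak dependence*, J. Math. Inequal., **17** (2) (2023), 481–515.

[2] A. ANTONIADIS, G. GRÉGOIRE AND I. W. MCKEAGUE, *Wavelet methods for curve estimation*, J. Amer. Statist. Assoc., **89** (1994), 1340–1353.

[3] J.-M. BARDET, P. DOUKHAN, G. LANG AND N. RAGACHE, *Dependent Lindeberg central limit theorem and some applications*, ESAIM Probab. Stat., **12** (2008), 154–172.

[4] S. BOUZEBDA AND S. DIDI, *Multivariate wavelet density and regression estimators for stationary and ergodic discrete time processes: asymptotic results*, Comm. Statist. Theory Methods, **46** (3) (2017), 1367–1406.

[5] A. D. BULL, *A Smirnov–Bickel–Rosenblatt theorem for compactly-supported wavelets*, Constr. Approx., **37** (2013), 295–309; arXiv:1110.4961.

[6] C. COULON-PRIEUR AND P. DOUKHAN, *A triangular central limit theorem under a new weak dependence condition*, Statist. Probab. Lett., **47** (2000), 61–68.

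[7] YU. A. DAVYDOV, *Convergence of distributions generated by stationary stochastic processes*, Theory Probab. Appl., **13** (1968), 691–696. (The truncation at a level depending on the dependence coefficient, used in Step 3 of Lemma 6.2, is the classical device behind the covariance inequality of this paper.)

[8] J. DEDECKER, P. DOUKHAN, G. LANG, J. R. LEÓN, S. LOUHICHI AND C. PRIEUR, *Weak dependence: with examples and applications*, Lecture Notes in Statistics 190, Springer, New York, 2007.

[9] J. DEDECKER AND C. PRIEUR, *New dependence coefficients. Examples and applications to statistics*, Probab. Theory Related Fields, **132** (2005), 203–236.

[10] P. DOUKHAN AND S. LOUHICHI, *Functional estimation of a density under a new weak dependence condition*, Scand. J. Statist., **28** (2) (2001), 325–341.

[11] B. E. HANSEN, *Uniform convergence rates for kernel estimation with dependent data*, Econometric Theory, **24** (2008), 726–748.

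[12] E. MASRY, *Wavelet-based estimation of multivariate regression functions in Besov spaces*, J. Nonparametr. Statist., **12** (2) (2000), 283–308.

[13] Y. MEYER, *Wavelets and operators*, Cambridge University Press, Cambridge, 1992.

[14] M. H. NEUMANN, *A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics*, ESAIM Probab. Stat., **17** (2013), 120–134.

[15] E. RIO, *About the Lindeberg method for strongly mixing sequences*, ESAIM Probab. Stat., **1** (1995/97), 35–61.
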